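# A complete criterion for exact conic representation of closed convex sets in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic solvers accept a convex constraint only after it has been rewritten with linear, second-order, power, exponential and semidefinite cones. In their study of device-to-device (D2D) networks, Hu, Gondzio and Kou met a convex energy function for which they found no such rewriting. This paper determines when an exact finite rewriting, with arbitrary real coefficients, exists for a closed convex subset of the plane. This covers all closed convex functions of one variable and all closed convex cones in three dimensions, with no assumption of smoothness, analyticity or growth. We prove that semidefinite cones are never needed for these sets: whatever the five standard cones represent, exponential cones alone represent. We also give a necessary and sufficient condition, consisting of definability in the real exponential field and explicit order-of-magnitude inequalities at the boundary. In particular, the D2D energy function has no representation on the whole orthant, but has one on every compact box inside it.

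## 1. Introduction

Conic interior-point methods are a standard tool for convex resource allocation, and a few cones cover a large share of applications [3]. Convexity alone, however, does not make a model acceptable to a conic solver. The model must first be written as a projection of an affine section of a product of these cones.

Hu, Gondzio and Kou [1] met this obstacle when optimizing delay and energy in multi-hop D2D networks. They proved that the link energy $lt(2^{m/(lt)}-1)$ is convex in the bandwidth $l$ and the time $t$. Two natural conic reformulations failed, so they designed a first-order dual method instead. Their energy is a decreasing convex function of the single variable $\sqrt{lt}$. The underlying question is therefore which convex functions of one variable the standard cones can express.

The published results known to us do not answer it.

- Planar semialgebraic sets are always representable [6], but this says nothing about exponentials and logarithms.
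- Modelling rules [2, 9] give only sufficient conditions, and semidefinite approximations [11] are not exact.
- Obstructions based on the facial structure [10] do not apply to planar sets.

The main difficulty is that a boundary may mix arbitrarily many scales, such as powers, iterated logarithms and nested exponentials. It may also be defined only implicitly. The contributions are as follows.

- We characterize all closed convex planar sets that have a representation over the standard cones (Theorem 1).
- We prove that exponential cones suffice for every such set.
- We obtain a short form of the test when the scales are built from powers, logarithms and exponentials of finite sums (Corollary 1). We apply it to the function of [1], to a public modelling challenge [12], and to a family with a sharp logarithmic threshold.

Section 2 reviews earlier work. Section 3 states the problem and the main theorem. Section 4 develops the framework, and Section 5 proves the theorem. Section 6 gives case studies and Section 7 concludes. Supporting proofs are in the appendices.

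## 2. Related works

### 2.1. Conic lifts

Helton and Nie [4] constructed semidefinite lifts under curvature assumptions, and Scheiderer [5] showed that convex semialgebraic sets need not have one. The closest predecessor of this paper is Scheiderer's theorem that closed convex semialgebraic planar sets are second-order cone representable [6]; see also [7]. We use his idea of studying the tangent slack in the tensor square of an ordered field. The link between lifts and factorizations is due to Gouveia, Parrilo and Thomas [8]. Our domination arguments are in the spirit of the order units of [22].

Chandrasekaran and Shah [9] showed that exponential cones represent second-order cones. Saunderson [10] showed that they cannot represent large semidefinite cones, so our equivalence fails in high dimensions.

### 2.2. Exponential-logarithmic germs

We use the model theory of the real exponential field $\mathbb R_{\exp}$ [13–15, 18], transseries expansions [19], and the differential forms of Ax [16] and Rosenlicht [17]. The towers of Section 4 adapt van der Hoeven's transbases [20].

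## 3. Model and problem formulation

### 3.1. Lifts and boundary germs

Let $\mathcal K_{\exp}$ be the closure of $\{a\in\mathbb R^3: a_2>0,\ a_1\ge a_2e^{a_3/a_2}\}$. A set has a *standard lift* if it is an affine image of $\Lambda\cap\mathcal K$, where $\Lambda$ is an affine space and $\mathcal K$ is a finite product of exponential and positive semidefinite cones. It has an *exponential lift* if only exponential cones occur. A function has a lift if its epigraph does.

Linear, second-order and power cones have exponential lifts. Both classes are closed under affine images and preimages, finite intersections, duality, closure, and closed convex hulls of finite unions. The usual proofs [2] apply because $\mathcal K_{\exp}$ is isomorphic to its dual and its proper faces are polyhedral.

Let $S\subset\mathbb R^2$ be closed and convex. If $S$ has empty interior or contains a line, it is polyhedral. Otherwise we replace it by a compact base of the closed cone over $S$.

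A set with a standard lift is definable in $\mathbb R_{\exp}$, which is o-minimal [13]. For definable $S$, each half-branch of the boundary at a point is either a segment or, in suitable affine coordinates, the graph of a function $f$ on $[0,\delta]$ with $f=o(x)$ and $f_{xx}>0$ for $x>0$. By compactness, $S$ has a lift of either kind exactly when each such $f$ has one for some $\delta>0$.

Replacing $f$ by its convex conjugate if necessary, we may assume that
$$\Theta:=xf_x/f\quad\text{has a limit in }(1,\infty].$$
We call these $f$ the *normalized boundary germs*. They satisfy $f_{xx}\asymp f_x^2/f$.

### 3.2. Defects and weights

Put $z=1/x$. Let $F$ be the real closed field of germs at $z=+\infty$ of definable functions. We write $v\lesssim w$ for $v=O(w)$, $v\ll w$ for $v=o(w)$, and $v\asymp w$ for equal order. A germ $v\asymp1$ is a *unit*. The letter $K$ denotes a real constant that may change.

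The transseries expansion [19] splits each germ uniquely as $v=v_\infty+c+v_0$. Here $v_\infty$ is *purely infinite* (all its terms are unbounded), $c\in\mathbb R$, and $v_0\ll1$. A *monomial* is a germ $e^\lambda$ with $\lambda$ purely infinite or zero. Each $v\ne0$ has a unique monomial $\operatorname{lm}(v)\asymp v$. By Lemma 1, all these germs lie in $F$.

In the Kähler differentials $\Omega_{F/\mathbb R}$, put $\omega(u)=e^{-u}de^u-du$. Every $v\in F$ satisfies an identity
$$dv-v_z\,dz=\sum_i m_i\,\omega(u_i),\tag{1}$$
and the tensor $\sum m_i\otimes u_i\in F\otimes_{\mathbb Q}(F/\mathbb R)$ is unique (Appendix A). The *defect* of $v$ is $\alpha(v)=\sum m_i\otimes(u_i)_0$. It is computed like a derivative, since $\alpha$ is an $\mathbb R$-linear derivation with
$$\alpha(z)=0,\qquad \alpha(e^v)=e^v\big(\alpha(v)+1\otimes v_0\big).$$

Nonzero infinitesimals $u_i$ are *separated* if $\sum q_iu_i\asymp\max_{q_i\ne0}|u_i|$ for every nonzero rational vector $q$. A representation $\alpha(v)=\sum m_i\otimes u_i$ is *reduced* if it is as short as possible and the $u_i$ are separated. Using reduced representations, define recursively
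$$\|v\|=\max\Big(|v'|,\ \max_i|m_i|V(u_i)\Big),\qquad V(u)=u^2\,\|\log\operatorname{lm}(u)\|.\tag{2}$$
By Lemma 2, the recursion terminates and determines both quantities up to $\asymp$. We call $v$ *stable* if $\|v\|\lesssim v'$; in particular, $1$ is stable.

All conditions below are homogeneous in the derivative, so any variable may be used for the prime.

### 3.3. Main result

**Theorem 1 (Complete planar criterion).** *For a closed convex set $S\subset\mathbb R^2$, the following are equivalent.*

1. *$S$ has a standard lift.*
2. *$S$ has an exponential lift.*
3. *$S$ is definable in $\mathbb R_{\exp}$, and for every normalized boundary germ $f$, each term $m\otimes u$ of a reduced representation of $\alpha(f)$ satisfies:*
   - **(a)** $mV(u)\lesssim f'$;
   - **(b)** *there is a stable monomial $M\lesssim1$ with $m\lesssim M$ and $mM(u')^4\lesssim\Theta\,(f')^4/f^2$.*

Passing to a base gives the same result for closed convex cones in $\mathbb R^3$.

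**Corollary 1 (Short form).** *If $\operatorname{lm}(m)$ and $\operatorname{lm}(u)$ have zero defect, then (a) and (b) together are equivalent to*
$$m\lesssim1\qquad\text{and}\qquad m\,uu'\lesssim f'.$$

*Proof.* Here $V(u)\asymp uu'$, so only (b) needs to be derived. Take $M=\operatorname{lm}(m)$; it suffices to show $m(u')^2\lesssim(f')^2/f$. If $\log|u|\lesssim\log f$, this follows from (a). Otherwise it follows from $m\lesssim1$. ∎

The hypothesis holds for products of real powers of $x$, of iterated logarithms, and of exponentials of finite sums of such monomials.

## 4. A multi-scale kernel framework

### 4.1. Towers of scales

**Lemma 1 (Towers).** *Every finite subset of $F$ lies in the top field of a chain $\mathbb R=F_0\subset\dots\subset F_J\subset F$, with monomials $t_j=e^{-\ell_j}\in F_j$, such that:*

1. *$Z:=\ell_1$ is an iterated logarithm of $z$, $0<\ell_1\ll\dots\ll\ell_J$, and $\ell_j\in F_{j-1}$ for $j\ge2$.*
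2. *Each $v\in F_j$ is a series $\sum c_\gamma t_j^\gamma$ with $c_\gamma\in F_{j-1}$ and finitely many real exponents below any bound. The field $F_j$ is closed under real powers, exponentials of bounded germs, and logarithms of positive units.*
3. *Each $v\in F_j$ lies in a field $L$ generated over $\mathbb R$ by $Z$ and finitely many elements of $F_j$, such that $\Omega_{L/\mathbb R}$ is spanned by $dZ$ and forms $\omega(u)$ with $u\in L\cap(F_j\cup\mathbb RZ)$ and $e^u\in L\cap F_j$.*

*Proof.* See Appendix A.

Let $\mathfrak n_j\subset F_j$ consist of the series with only positive exponents, and let $\Gamma=\sum_j\mathbb R\ell_j$. An *adapted basis* is a finite separated family $(u_i)$, each member lying in one $\mathfrak n_j$. We take it large enough for the germs under discussion and write $\alpha(v)=\sum_i\partial_iv\otimes u_i$.

From now on, primes are derivatives with respect to the variable $Z$ of a tower containing the finitely many given germs. Put $\zeta=1/Z$ and $v^\dagger=v'/v$. Then $|v^\dagger|\gtrsim1$ for every nonzero non-unit of the tower.

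We call $u$ *slower* than $v$ if $\log|u|\ll\log|v|$. For non-units, put $\beta(v)=\|v\|/|v'|$.

**Lemma 2 (Defect estimates).**

1. *If $g$ is bounded, then $\partial_ig\lesssim u_i^{-K}$.*
2. *If $\lambda$ is purely infinite, then $\partial_i\lambda=0$ unless $u_i$ is slower than $\lambda$. Moreover $\|\lambda\|\lesssim|\lambda|^K$, and hence $V(u)\ll1$.*
3. *The recursion (2) terminates, and $u\lesssim\tilde u$ implies $V(u)\lesssim V(\tilde u)$. Formula (2) gives $\|v\|$ for every separated representation and an upper bound for every representation.*
4. *For non-units, $\beta(\log|v|)\asymp\beta(v)$. For infinite $v$, we have $\partial_iv_\infty\lesssim\partial_iv$, and so $\beta(v_\infty)\lesssim\beta(v)$.*

*Proof.* See Appendix A.

In particular, the leading monomial of a stable germ is stable.

### 4.2. The cone of exponential kernels

A *kernel* is an element of $F\otimes_{\mathbb R}F$, viewed as a germ in two variables. We write $\bar v$ for $v$ in the first variable and simply $v$ for $v$ in the second. Table 1 lists the basic kernels.

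**Table 1.** Kernel notation ($h>0$).

| Symbol | Definition |
|---|---|
| $\Delta v$, $[h]$ | $\bar v-v$, $\ \bar h/h$ |
| $T_v$ | $\Delta v/v'$ |
| $E(s)$ | $e^s-1-s$ |
| $C(h)$ | $[h]+[h]^{-1}-2=(\Delta h)^2/(\bar hh)$ |
| $G(h)$ | $C(h)/\lvert h^\dagger\rvert$, which equals $T_h-T_{1/h}$ for infinite $h$ |

We write $\tau\succeq0$ if $\tau$ is a finite sum of kernels $\bar a\,b\,E(\Delta u)$ with $a,b\ge0$. For $W\succeq0$, put
$$\langle W\rangle=\{\tau: KW\pm\tau\succeq0\text{ for some real }K\},\qquad \langle W\rangle_0=\{\tau:\varepsilon W\pm\tau\succeq0\text{ for all real }\varepsilon>0\}.$$
Let $\mathcal O\subset F$ be the ring of bounded germs, and let $R=\mathcal O\otimes\mathcal O$.

**Lemma 3 (Kernel calculus).**

1. *$\langle W\rangle$ and $\langle W\rangle_0$ are $R$-modules. Elements of $R$ with limit zero map the first into the second.*
2. *$(\Delta v)^2\succeq0$, so $\pm2\Delta v\Delta w\preceq\varepsilon(\Delta v)^2+\varepsilon^{-1}(\Delta w)^2$. For bounded $g$, also $\pm([h]-1)\Delta g\preceq\varepsilon([h]-1)^2+K_\varepsilon(\Delta g)^2$.*
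3. *The map $v\mapsto[e^v]$ is convex for $\preceq$, with real weights. Let $W$ be a three-term convexity gap of powers of $[h]$ with extreme exponents $\gamma_0<\gamma_n$. Then $\langle W\rangle$ contains every real combination $\sum c_k[h]^{\gamma_k}$ with exponents in $[\gamma_0,\gamma_n]$ and $\sum c_k=\sum c_k\gamma_k=0$.*
4. *If $u\ll1$, then $E(\Delta u)-\frac12(\Delta u)^2\in\langle(\Delta u)^2\rangle_0$.*
5. *If $\lambda\to+\infty$, then $T_{e^{-\lambda}}\preceq T_{1/\lambda}\preceq T_\lambda\preceq T_{e^\lambda}$.*
6. *If $\lambda\to+\infty$ and $N\ge0$ is an integer, then $\Delta e^{-\lambda}-\lambda^2e^{-\lambda}\Delta(1/\lambda)$ and $(\Delta(\lambda^Ne^{-\lambda}))^2$ lie in $\langle(\Delta(1/\lambda))^2\rangle$.*

*Proof.* See Appendix B.1.

Let $\mathcal Z$ be the union of the modules $\langle(\Delta\zeta)^2\rangle$ over all iterated logarithms $Z$. The union is increasing by Lemma 3(6).

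**Lemma 4 (Lipschitz property).** *Let $g$ be bounded and let $w>0$ be a non-unit.*

1. *$(\Delta g)^2\in\mathcal Z$.*
2. *$\mathcal Z\subset\langle C(w)\rangle_0$ and $([w]-1)\Delta g\in\langle C(w)\rangle_0$.*
3. *If $v\lesssim w$, then $(\Delta v)^2\in\langle(\Delta w)^2\rangle$.*

*Proof.* See Appendix B.2.

For $u\ll1$ and a large integer $N$, put
$$\rho(u)=u^{-N}\Big(e^u-\sum_{k\le N+2}\frac{u^k}{k!}\Big),\qquad \mathcal E_u=e^{-u}u^N\Big(\Delta\rho(u)-\frac{d\rho}{du}\,\Delta u\Big).$$

**Lemma 5 (Linearization).** *We have $\mathcal E_u\in\langle(\Delta u)^2\rangle_0$. If $g$ is bounded, $g'\lesssim\zeta'$, and $N$ is large enough, then*
$$\Delta g-g'T_\zeta-\sum_i(\partial_ig)\,\mathcal E_{u_i}\in\mathcal Z.$$

*Proof.* See Appendix B.3.

**Proposition 1 (Convexity of stable monomials).**

1. *Let $h_1\gg h_2\gg h_3$ be monomials with $h_1/h_2$ and $h_2/h_3$ stable. Define $\vartheta\in F$ by $h_2^\dagger=\vartheta h_1^\dagger+(1-\vartheta)h_3^\dagger$. Then*
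$$[h_2]\preceq\vartheta[h_1]+(1-\vartheta)[h_3].$$
*If one of the three is $1$ and the others are $h\gg k$, this says $T_h\succeq T_k$.*
2. *Let $0<\nu\ll\ell$ be purely infinite, with $\ell>0$ stable and $\|\nu\|\lesssim\ell'$. Then $C(e^\nu)\in\|\nu\|\langle G(e^\ell)\rangle$. Consequently $(\Delta u)^2\in V(u)\langle G(e^\ell)\rangle$ whenever $u\asymp e^{-\nu}$.*

*Proof.* See Appendix C.

## 5. Theoretical analysis: proof of Theorem 1

The implication 2 ⇒ 1 is trivial.

Conditions (a) and (b) persist when $m$ or $u$ is made smaller. Suppose they hold for some representation $\sum m_j\otimes u_j$ of $\alpha(f)$. In any separated basis spanning the $u_j$, a nonzero coefficient of $u_i$ is $\lesssim m_j$ for some $j$ with $u_i\lesssim u_j$. The conditions therefore hold in every separated representation.

### 5.1. Sufficiency: 3 ⇒ 2

It suffices to prove $T_x-T_f\succeq0$, that is,
$$\Delta f-f_x\Delta x=\sum_j\bar a_jb_jE(\Delta u_j)\quad\text{with }a_j,b_j\ge0.$$
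To see this, note that the $j$-th term is $\langle\bar A_j,B_j\rangle$, where
$$A_j=a_j(e^{u_j},1,u_j)\in\mathcal K_{\exp},\qquad B_j=b_j(e^{-u_j},u_j-1,-1)\in\mathcal K_{\exp}^*.\tag{3}$$
Intersect the affine hull of the curve $(x,f,(A_j))$ with the cone constraints and with $0<x\le\delta$. The identity extends to this hull. Evaluating its second variable at $\xi$ gives $\tau\ge f(\xi)$ for every feasible point $(\xi,\tau,\cdot)$. Adding a vertical ray to the projection and taking the closure gives the epigraph.

Write $\operatorname{lm}(f)=e^{-\ell}=r^2$ and $f=r^2g$. By (a), $f$ is stable, and hence so is $\ell$. Call a germ *moderate* if it is $\lesssim\ell^K$. By Lemma 2(2),
$$\|\log d\|\lesssim(\log\ell)^K\quad\text{for every monomial $d$ with $d$ and $1/d$ moderate.}\tag{4}$$

**Step 1: the model kernel.** Put $W=\ell'(T_x-T_{r^2})$. For small $\delta>0$, Proposition 1(1) gives
$$T_x\succeq T_{x^{1+\delta}}\succeq T_{r^{2-\delta}}\succeq T_{r^2}.$$
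So $W\succeq0$. Put $X_0=([\sqrt x]-1)^2$. By Lemma 3(3),
$$\Theta X_0,\quad [r]C(r),\quad \ell'(T_{r^\gamma}-T_x)\ \in\ \langle W\rangle\qquad(0<\gamma\le2).\tag{5}$$

Let $\Phi(h)=[h]-1-h^\dagger T_x$, so that $\Phi(\sqrt x)=-X_0/2$. For $h\in\{\zeta,\zeta^2\}$, Proposition 1(1) applied to $(1,h,x)$ and $(h,\sqrt x,x)$ gives $\Phi(h)\in\langle X_0\rangle$. Since $([\zeta]-1)^2=\Phi(\zeta^2)-2\Phi(\zeta)$, we obtain $\mathcal Z\subset\langle X_0\rangle$.

A monomial $c\lesssim1$ has bounded coefficients $\partial_ic=c\,\partial_i\log c$. Lemma 5 therefore gives
$$c\,\Phi(c)=(\Delta c-c'T_\zeta)+(c'/\zeta^\dagger)\Phi(\zeta)\in\langle X_0\rangle.\tag{6}$$

**Step 2: the perturbation.** Direct expansion gives
$$g f^\dagger(T_f-T_{r^2})=[r]\Big([r]\Delta g-\tfrac12g'(T_r+T_{1/r})\Big).$$
We have $T_r\preceq T_\zeta\preceq T_{1/r}$ and $g'\ll\ell'$. By Lemmas 4(2) and 5, the bracket equals $\sum_i(\partial_ig)\mathcal E_{u_i}$ modulo $\langle C(r)\rangle_0$.

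Fix $u=u_i$ and $\mu=\partial_ig=g(\partial_if/f+\partial_i\ell)$. Then $\mu V(u)\lesssim\ell'$. It remains to prove
$$\mu[r]\mathcal E_u\in\langle W\rangle_0,\tag{7}$$
because then $\ell'(T_x-T_f)\succeq W/2$.

**Step 3: moderate terms.** If $1/u$ is moderate, then (4) and Proposition 1(2) give $\mu(\Delta u)^2\in\langle C(r)\rangle$. This proves (7).

If $1/u$ is not moderate but $\mu$ is, use Lemma 4(3) to compare $u$ with a high power of $1/\ell$. The same argument then applies.

**Step 4: the remaining terms.** Now neither $1/u$ nor $\mu$ is moderate. Hence $\partial_i\ell=0$ and $\mu\asymp m/f$, where $m=\partial_if$. Take $M$ from (b) and put
$$p=r/\sqrt M,\qquad \Xi=\Theta(f^\dagger/u^\dagger)^4,\qquad q=\operatorname{lm}\max\big(p,\min(|u|,p\sqrt\Xi)\big).$$
Condition (b) reads $\mu p^2\lesssim1$ and $\mu u^4\lesssim\Xi p^2$. As $\Xi$ is moderate, we have $q\ll1$ and $\|\log q\|\lesssim\ell'$. One of three cases holds:

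- $u\asymp q$;
- $u\ll q$ and $\mu q^2\lesssim1$;
- $u\gg q$ and $\mu u^4\lesssim q^2$.

In each case $u^2\lesssim q$. Put $c=\min(1,q^2/u^2)$. Put $w=|\mu|u^2$ in the first case and $w=1$ in the others. Lemma 4(3), applied to $(u,q)$ or to $(1/u,1/q)$, gives
$$\mu[c](\Delta u)^2\in w\,\langle([q]-1)^2\rangle.\tag{8}$$

Suppose first that $q$ is slower than $f$. Proposition 1(2) gives $([q]-1)^2\in(\|\log q\|/\ell')\langle C(r)\rangle$, and $w\|\log q\|\lesssim\ell'$. Set $a_0=r$ and $a_1=c$.

Otherwise $\log q\asymp\ell$ and $|u^\dagger|\gtrsim\ell'$. Then $w\lesssim1$ and $\Xi\lesssim\Theta$, so $d=p/q$ satisfies $\Theta^{-1}\lesssim d^2\lesssim1$. We have
$$[d^2]([q]-1)^2=\Phi(d^2)-2\Phi(dp)+\Phi(p^2).$$
The first term lies in $\langle W\rangle$ by (5) and (6). For $h\in\{dp,p^2\}$ and small $\gamma>0$, Proposition 1(1) gives $T_{r^\gamma}\succeq T_h\succeq T_{r^2}$. Indeed, each ratio involved is either $1/M$ or has a logarithm of order $\ell$ and norm $\lesssim\ell'$, so it is stable. By (5), $\Phi(h)\in\langle W\rangle$. Set $a_0=1$ and $a_1=d^2c$.

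In both situations, (8) gives $\mu[a_0a_1]\mathcal E_u\in\langle W\rangle_0$, and $u^3\lesssim a_1\lesssim1$. Finally,
$$[a_0a_1]-[r]=[a_0]\,\Delta a_1/a_1+([a_0]-[r]).$$
The module $\langle W\rangle$ contains $\mathcal Z$, $[r]\mathcal Z$ and $([r]-1)^2$. By Lemmas 3(2) and 4(1),
$$\mu([a_0a_1]-[r])\mathcal E_u\in\mu u^{N-3}\langle W\rangle.$$
For large $N$, Lemma 2(1) gives $\mu u^{N-3}\ll1$. This proves (7). ∎

### 5.2. Necessity: 1 ⇒ 3

Let $\phi$ be a convex function on $(0,\delta]$ with a standard lift, nonconstant near $0$. Let $X\ll1$ be a stable monomial, and put $Y=\phi(X)$ and $P=dY/dX$.

Replace $\mathcal K$ by its smallest face containing $\Lambda\cap\mathcal K$. This face is again a product of standard cones, and Slater's condition now holds. By conic duality, the slack of the tangent at $X$ equals $\langle\cdot,B\rangle$ on $\Lambda$ for some $B\in\mathcal K^*$. Choose $B$, and a lifted point $A$ over $(X,Y)$, definably.

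Complementary slackness holds in each block. A semidefinite block thus contributes squares of kernels that vanish on the diagonal. An exponential block contributes zero or has the form (3). Hence
$$\Delta Y-P\Delta X=\sum_j\bar a_jb_jE(\Delta u_j)+\sum_k\tau_k^2,\tag{9}$$
where $m_j:=a_jb_j>0$ and each $\tau_k$ vanishes on the diagonal. After subtracting constants, each $u_j$ is infinite or a nonzero infinitesimal.

Applying $\bar vw\mapsto w\,dv$ to (9) gives $dY-P\,dX=\sum m_j\omega(u_j)$, and so
$$\alpha(Y)=P\alpha(X)+\sum_jm_j\otimes(u_j)_0.\tag{10}$$
For any $\mathbb R$-derivation $\partial$, put $\chi(u)=\partial e^u/e^u-\partial u$. The map $\bar vw\mapsto-\partial v\,\partial w$ is nonnegative on each $\tau_k^2$. Applying it to (9) gives
$$\sum_jm_j\Big[\Big(\frac{\partial e^{u_j}}{e^{u_j}}\Big)^2+\chi(u_j)\Big(\frac{\partial a_j}{a_j}-\frac{\partial b_j}{b_j}\Big)\Big]\le\partial P\,\partial X.\tag{11}$$

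**Lemma 6 (Weight bound).** *If $u_j$ is infinite, then $m_j\lesssim Y'$. If $u_j\ll1$, then $m_jV(u_j)\lesssim Y'$. In particular, $Y$ is stable.*

*Proof.* Take a tower containing all germs in (9). To distinguish it from the $u_j$, denote its adapted basis by $(v_i)$. Let $\|\cdot\|_s$ be the maximum in (2) restricted to $v_i\in\mathfrak n_1\cup\dots\cup\mathfrak n_s$. The proof of Lemma 2(4) also applies to $\|\cdot\|_s$.

Put $\nu_j=(u_j)_\infty$ if $u_j$ is infinite, and $\nu_j=\log\operatorname{lm}(u_j)$ otherwise. We prove
$$m_j\min(1,u_j^2)\,\|\nu_j\|_s\lesssim Y'\tag{12}$$
by induction on $s\ge0$ and, for fixed $s$, in decreasing order of $\eta=\|\nu_j\|_s$.

*Construction of a derivation.* Choose $\partial_0$ with $|\partial_0\nu_j|=\eta$. It is either $d/dZ$ or a derivation $V(v_i)\partial_i$ allowed at stage $s$. Let $\pi$ be a real linear projection of $\Gamma$ onto $\Gamma_0=\{\lambda:\|\lambda\|_s\lesssim\eta\}$. Put $\varphi(\lambda)=\partial_0(\pi\lambda-\lambda)$, so that $\varphi(\lambda)\lesssim\|\lambda\|_s$.

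Let $e_k$ be the derivation that multiplies each monomial of a series by its exponent of $t_k$, with $e_kZ=0$. Set
$$\mathfrak d=-\sum_k\varphi(\ell_k)e_k,\qquad \partial=\partial_0+\mathfrak d.$$
Then $\partial e^\lambda/e^\lambda=\partial_0(\pi\lambda)\lesssim\min(\eta,\|\lambda\|_s)$ for $\lambda\in\Gamma$.

Moreover, $\partial v\lesssim\eta v$ for every $v\in F_J$. Indeed, $e_kv\lesssim v$, and $\partial$ differs from $-\sum\partial_0(\pi\ell_k)e_k$ only when $\partial_0=V(v_i)\partial_i$. If $v_i\in\mathfrak n_k$, the difference acts only on the coefficients in $F_k$. Its value on $v$ is therefore $\lesssim v\,v_i^{-K}\ll\eta v$, since $v_i$ is slower than $\nu_j$.

*The error $\chi$.* Each $e_k$ respects exponentials of infinitesimals. On infinitesimals, $\chi$ is therefore zero or $V(v_i)$ times the $v_i$-coordinate. On $\Gamma$, we have $\chi(\lambda)=\varphi(\lambda)-\mathfrak d\lambda$.

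This vanishes on $\Gamma_0$. Indeed, if $t_k$ occurs in the series of $\lambda\in\Gamma_0$, then $\|\ell_k\|\lesssim\ell_k^K\ll\lambda'$, so $\ell_k\in\Gamma_0$.

In general, $\mathfrak d$ maps bounded germs $g$ to infinitesimals, because $e_kg\lesssim t_k^\delta$ for some $\delta>0$. By Lemma 2(4),
$$\mathfrak d\lambda\lesssim\lambda\,\|\log\operatorname{lm}(\lambda)\|_s\lesssim\|\lambda\|_s.$$

*Conclusion.* The induction hypotheses give $m_k\chi(u_k)\lesssim Y'$ for every $k$:

- The purely infinite part of $u_k$ contributes only if $\|\nu_k\|_s\gg\eta$, where (12) is known.
- If an infinitesimal $u_k$ has a nonzero $v_i$-coordinate, then $v_i\lesssim u_k$. Hence $V(v_i)\lesssim V(u_k)\asymp u_k^2\|\nu_k\|_{s-1}$.
- For the $v_i$-coordinate of an infinite $u_k$, use $V(v_i)\ll1$ and stage $0$.

Also $\partial P\,\partial X\lesssim\eta P\|X\|\lesssim\eta Y'$, and $\partial e^{u_j}/e^{u_j}\asymp\eta\min(1,|u_j|)$. Thus (11) gives (12). The case $s=J$, together with (10), proves the lemma. ∎

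Now take $\phi=f$ and $X=x$. Lemma 6 gives (a) for the representation (10). It also shows that $e^{-\ell}=\operatorname{lm}(f)$ is stable. If $u_j$ is infinite, then (b) holds with $M=\operatorname{lm}(f\ell')$, which is stable by (4).

It remains to prove (b) for a block $(a,b,u)$ with $u\ll1$. Define two envelopes.

- Let $\tilde a(\tau)$ be the supremum of the second coordinate of this block over lifted points of height at most $\tau$.
- Consider the $B\in\mathcal K^*$ that restrict on $\Lambda$ to a function $\tau-p\xi+q$ of the planar coordinates $(\xi,\tau)$, with $p\ge0$. Let $\tilde b(\sigma)$ be the supremum of minus the third coordinate of the block over those with $q\le\sigma$.

Both envelopes are positive, concave and nondecreasing, and their hypographs have standard lifts after closure. Clearly $a\le\tilde a(f)$ and $b\le\tilde b(\Theta f)$.

Let a star denote the value at the point where $f$ is twice as large. Definable germs are eventually monotone, so
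$$a^*\gtrsim a,\qquad b^*\gtrsim b,\qquad \Theta^*\lesssim\Theta,\qquad |u^*-u|\gtrsim|u'/f^\dagger|.$$
Also $E(s-u)+E(s-u^*)\gtrsim(u^*-u)^2$ uniformly in $s$, and likewise with the signs reversed.

Pair a lifted point of height at most $f$ with the tangent certificates $B$ and $B^*$; both slacks are $\lesssim\Theta f$. Pair a dual point having $q\le f$ with $A$ and $A^*$; both slacks are at most $3f$. It follows that the envelopes are finite and
$$\tilde a(f)\,b\,(u')^2\lesssim\Theta(f')^2/f,\qquad a\,\tilde b(f)\,(u')^2\lesssim(f')^2/f.\tag{13}$$

Apply Lemma 6 to $-\tilde a$ and $-\tilde b$ with $X=e^{-\ell}$; a constant envelope needs no argument. This shows that $M_0=\operatorname{lm}(\tilde a(f)\tilde b(f))$ is a bounded stable monomial. By (13), it satisfies the second inequality in (b).

If $\log\tilde b(e^{-\ell})\lesssim\sqrt\ell$, its derivative with respect to $\ell$ is $\lesssim\ell^{-1/2}$. Since $\log\Theta\lesssim\log\ell$, we get $\tilde b(\Theta f)\asymp\tilde b(f)$. Hence $m\lesssim M_0$, and we take $M=M_0$.

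Otherwise $\log M_0\gg\sqrt\ell$, while concavity gives $m\lesssim\Theta M_0$. By (4), $M=\operatorname{lm}\max(M_0,m)$ is bounded and stable. If $M\ne M_0$, the second inequality in (b) follows from $mu_x^2\le f_{xx}$, which is (11) for $\partial=d/dx$. This completes the proof of Theorem 1. ∎

## 6. Case studies

### 6.1. The D2D link energy

Up to a constant factor, the energy of [1] is $\psi(\sqrt{lt/(m\ln2)})$, where $m$ is the link load and $\psi(q)=q^2(e^{1/q^2}-1)$. The boundary germ of $\psi$ at $q=\infty$ is
$$f(x)=x\big(\psi(1/x)-1\big)=\frac{e^{x^2}-1-x^2}{x},\qquad\alpha(f)=\frac{e^{x^2}}x\otimes x^2.$$
The coefficient is unbounded, so (b) fails. Restricting to the ray $l=t$ shows that the energy has no standard lift on the open orthant.

At any finite $q>0$, the germs have $f\asymp x^2$ and a single defect term, with a unit coefficient and $u\asymp x$. By Corollary 1, $\psi$ has an exponential lift on every compact interval in $(0,\infty)$. Since $\psi$ is decreasing, the extra constraint $q^2m\ln2\le lt$ gives an exponential lift of the energy on every compact box in the open orthant. This includes the box used by the dual algorithm of [1].

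### 6.2. A modelling challenge

The thread [12] asks for a conic model of the convex function $\log\log(1/(1-e^y))$ on $y<0$. Put $z=-y$, $u=-\log(1-e^{-z})$ and $h=\log(ue^z)$. The germ at $y=-\infty$ is $f=xh$, and
$$\alpha(f)=-(x/u)\otimes u-x\otimes h.$$
The first coefficient is unbounded and the second is bounded. So (b) fails, and no standard lift exists.

### 6.3. A logarithmic threshold

Put $L=\log(1/x)$, and for integers $N\ge0$ let
$$f_N(x)=x^2\Big(1+L^N\Big(e^{1/L}-\sum_{k\le N}\frac{L^{-k}}{k!}\Big)\Big).$$
Every $f_N$ has second derivative tending to $2$ as $x\to0$, and $\alpha(f_N)=x^2L^Ne^{1/L}\otimes L^{-1}$. By Corollary 1, $f_N$ has a lift on some interval $[0,\delta]$ **if and only if $N\le3$**.

For $N=4$ the coefficient is bounded and the curvature bound $mu_x^2\lesssim f_{xx}$ holds. These two simpler necessary conditions are therefore not sufficient.

## 7. Conclusion

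A closed convex planar set has an exact model over the standard cones precisely when it is definable in $\mathbb R_{\exp}$ and its boundary defects satisfy (a) and (b). Exponential cones then suffice. The result is confined to the plane. It gives no bound on the size of the lift, and we do not claim a decision algorithm.

## Appendix A. Proofs for towers and defects

A *Khovanskii system* is a square system of polynomial equations in unknowns $u_k$ and their exponentials, with nonzero Jacobian at the solution considered. We use two published results.

- Every element of $F$ is a coordinate of a solution in $F$ of such a system over $\mathbb R(z)$ [13, 14].
- In a field with a partial exponential, an element is a coordinate of such a solution over a subfield if and only if it is killed by every derivation that kills the subfield and respects the exponential [15].

Differentiating a Khovanskii system gives (1). For uniqueness, we follow Ax [16]. The Lie derivative along $d/dz$ kills every $\omega(u)$, so a minimal linear relation among these forms can be scaled to have real coefficients. By [17, Proposition 4], if $\sum c_k\,dw_k/w_k=dv$ with $\mathbb Q$-independent reals $c_k$, then all $w_k$ are constant. Hence the $\omega(u_i)$ are independent whenever the $u_i$ are $\mathbb Q$-independent modulo $\mathbb R$.

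### A.1. Proof of Lemma 1

Let $H\supset F$ be the germ field of $\mathbb R_{\rm an,exp}$. Its elements are obtained from $z$ and real constants by field operations, $\exp$, $\log$, and substitution of infinitesimals into convergent power series [18]. It embeds in the transseries compatibly with these operations [19].

Consider purely infinite $0<\ell_1\ll\dots\ll\ell_J$, with $\ell_1$ an iterated logarithm. Let $H_j$ be generated from the real powers of $t_1,\dots,t_j$ by field operations and convergent substitutions. We require $\ell_j\in H_{j-1}$ for $j\ge2$. By Taylor's formula, elements of $H_j$ are series as in part 2, with coefficients in $H_{j-1}$.

Starting from $\ell_1=\log z$, any finite subset of $H$ can be captured in this way.

- A logarithm lies in $H_J+\mathbb R\ell_1$, so it is captured by prepending $\log\ell_1$.
- For $e^v$, subtract real multiples of the $\ell_j$ until $v$ is bounded or has an order different from all of them. In the latter case, insert $\pm v_\infty$ after the last $\ell_j\ll v$. It lies in $H_j$, because either $j=J$ or $v\ll\ell_{j+1}\in H_j$.

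Choose $H_J$ to contain Khovanskii systems for the given germs. Let $F_j$ be the common kernel of the derivations of $H_j$ that kill $\mathbb R$ and all $t_1^\gamma$ and respect the exponential. The second cited result gives part 3. It also gives $F_j\subset F$, since isolated solutions of definable systems are definable. The closure properties in part 2 are immediate.

Any such derivation of $H_{j-1}$ extends to $H_j$, with values in formal series, by
$$\partial\sum c_\gamma t_j^\gamma=\sum(\partial c_\gamma-\gamma c_\gamma\partial\ell_j)t_j^\gamma.$$
The extension respects the exponential. Hence $F_j\cap H_{j-1}=F_{j-1}$, and every term of an element of $F_j$ lies in $F_j$. It follows that purely infinite parts and leading monomials stay in $F_J$.

If $F_j\ne F_{j-1}$, we can therefore replace $t_j$ by a monomial in $F_j$ whose logarithm has the same order. The coefficients of elements of $F_j$ then lie in $F_{j-1}$. We delete the remaining indices. ∎

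### A.2. Proof of Lemma 2

Logarithms of positive elements of $F_J$ split uniquely along $\mathbb R\oplus\bigoplus_j(\mathbb R\ell_j\oplus\mathfrak n_j)$. A real-valued $\mathbb Q$-linear functional $\chi$ on a summand of index $j$ defines, through (1), a derivation with
$$\partial_\chi Z=0,\qquad\partial_\chi e^u=e^u(\partial_\chi u+\chi(u)).$$
By Lemma 1(3), it preserves every $F_k$ and kills $F_{j-1}$. It acts term by term on the series of $F_k$ for $k>j$, and also for $k=j$ when the summand is $\mathbb R\ell_j$. This is because the termwise formula defines a derivation with the same values on the spanning forms.

A bounded germ lies in $\mathbb R+\sum_k\mathfrak n_k$. This proves part 1. It also gives, for bounded $g$ and some $\delta>0$,
$$\partial_\chi g\lesssim t_j^\delta\qquad\text{if $\chi$ is supported on }\mathbb R\ell_j.\tag{14}$$

A purely infinite $\lambda$ is a multiple of $Z$ plus finitely many terms $ct_k^\gamma$ with $\gamma<0$ and $c\in F_{k-1}$. If $u_i\in\mathfrak n_j$, then $\partial_i$ kills the terms with $k\le j$ and preserves the form of the others. So $\partial_i\lambda$ is either zero or larger than every power of $1/u_i$, and it is $\lesssim|\lambda|^K$. Induction on the tower now gives part 2 and the termination of (2).

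We prove the rest of part 3 by the same induction. If $\operatorname{lm}(u)=e^{-\lambda}\operatorname{lm}(\tilde u)$ with $\lambda>0$, then
$$V(u)\lesssim e^{-2\lambda}\big(V(\tilde u)+\tilde u^2\lambda^K\big)\lesssim V(\tilde u).$$
In a separated basis, $u_i$ can occur in $u$ only if $u_i\lesssim u$. Monotonicity therefore shows that separated representations minimize (2). In particular, $\|\cdot\|$ is subadditive up to constants, which is what the next stage needs.

For part 4, note that $\alpha(\log|v|)=\alpha(v)/v-1\otimes(\log|v|)_0$ and $V\ll1\lesssim v^\dagger$. Finally, $v-v_\infty$ is bounded. By part 1 and the dichotomy above, $\partial_iv_\infty$ is zero or asymptotic to $\partial_iv$. ∎

## Appendix B. Proofs for the kernel calculus

### B.1. Proof of Lemma 3

(1) An element of $R$ with positive limit is a sum of products $\bar ab$ with $a,b>0$ [6, Proposition 3.5]. If $c\in R$ has limit in $(-\varepsilon,\varepsilon)$, use
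$$2(\varepsilon KW\pm c\tau)=(\varepsilon+c)(KW\pm\tau)+(\varepsilon-c)(KW\mp\tau).$$

(2, 3) With $s=\Delta\log(h/k)$ and real $0<\vartheta<1$,
$$\vartheta[h]+(1-\vartheta)[k]-[h^\vartheta k^{1-\vartheta}]=[h^\vartheta k^{1-\vartheta}]\big(\vartheta E((1-\vartheta)s)+(1-\vartheta)E(-\vartheta s)\big).$$
This is convexity, and it implies $([h]-[k])^2\succeq0$. Taking $k=1$, and then $k=1\pm Kg_0$, gives (2).

The combinations in (3) are spanned by the convexity gaps of consecutive triples of exponents. The kernel $W$ is a strictly positive combination of all these gaps.

(4) We use the identities
$$s^2=(1-s)E(s)+e^sE(-s),\qquad E(2s)=2E(s)+(s+E(s))^2.\tag{15}$$
For $s=\Delta u$, the first gives $0\preceq E(s)\preceq2s^2$. Put $Q(s)=E(s)-s^2/2$. The second gives
$$Q(2s)-2Q(s)=(2s+E(s))E(s)\in\langle s^2\rangle_0.$$
Thus $Q(s)\equiv2^nQ(s/2^n)$ modulo $\langle s^2\rangle_0$, and $\pm2^nQ(s/2^n)\preceq2^{1-n}s^2$ for every $n$.

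(5) We have $T_{e^\lambda}-T_\lambda=E(\Delta\lambda)/\lambda'$ and $T_\lambda-T_{1/\lambda}=G(\lambda)$. With $s=-\Delta\lambda/2$, (15) gives
$$\lambda'(T_{1/\lambda}-T_{e^{-\lambda}})=E(2s)-\frac{4s^2}{\bar\lambda}=\Big(e^s+\frac{2\lambda-4}{\bar\lambda}\Big)E(s)+\Big(1-\frac4{\bar\lambda}\Big)e^sE(-s)\succeq0.$$

(6) Put $g=e^{-\lambda/2}$, $\sigma=1/\lambda$ and $D_h=\Delta h-h_\sigma\Delta\sigma$. By (5), $D_g\succeq0$, so $D_{g^2}=(\Delta g)^2+2gD_g\succeq(\Delta g)^2$. The cone is invariant under exchange of the two variables. Adding the transposed kernel therefore gives
$$(\Delta g)^2\preceq D_{g^2}\preceq\Delta(\lambda^2g^2)\,\Delta\sigma.$$
Now
$$\Delta(\lambda^Ng^2)=(\bar\lambda^N\bar g+\lambda^Ng)\Delta g+\bar gg\,\Delta(\lambda^N)$$
is a combination of $\Delta g$ and $\Delta\sigma$ whose coefficients lie in $R$ and tend to zero. Hence $D_{g^2}\preceq\frac12((\Delta g)^2+(\Delta\sigma)^2)$. This gives $(\Delta g)^2\preceq(\Delta\sigma)^2$, and both claims follow. ∎

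### B.2. Proof of Lemma 4

(1) Let $\mathcal B$ be the set of bounded $g$ with $(\Delta g)^2\in\langle(\Delta\zeta)^2\rangle$. It is a ring. We show by induction on $j$ that it contains $\mathcal O\cap F_j$.

A term $ct_j^\gamma$ with $\gamma>0$ is a bounded element of $F_{j-1}$ times a germ $\lambda^Ne^{-\lambda}$. Here we take $\lambda=\gamma\ell_j$ for $j\le2$, and $\lambda=\gamma\ell_j-K\ell_{j-1}$ otherwise. By induction and Lemma 3(6), the term lies in $\mathcal B$.

Given $g$, take $L$ from Lemma 1(3). Choose bounded generators $g_1,\dots,g_n$ of $L$ in $F_j\cup\mathbb R\zeta$, including $g$ and $\zeta$. For each spanning form $\omega(u)$, include $u$ and $e^u$ if $u$ is bounded, and $1/|u|$ and $e^{-|u|}$ otherwise. Put
$$W=\sum_k(\Delta g_k)^2,\qquad D_k=\Delta g_k-(g_k'/\zeta')\Delta\zeta.$$

The coefficient vector of $D_k$ is an $L$-linear combination of the vectors of the forms $\omega(u)$ and the gradients of polynomial relations among the $g_k$. Pair these vectors with $(\Delta g_1,\dots,\Delta g_n)$. Taylor's formula and Lemma 3(4, 6) give $L$-multiples of elements of $\langle W\rangle$. Hence $t_j^ND_k\in\langle W\rangle_0$ for large $N$.

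Truncate the series to write $g_k=p+t_j^Nh$, with $p\in\mathcal B$ and $h$ bounded. Put $\Pi=\Delta p+\bar h\,\Delta(t_j^N)$. Then $\Delta g_k=\Pi+t_j^N\Delta h$, and
$$(\Delta g_k)^2=\Pi\,\Delta g_k+t_j^ND_k\,\Delta h+(g_k'/\zeta')(\Delta g_k-\Pi)\Delta\zeta\preceq\frac W{2n}+K(\Delta\zeta)^2.$$
Summing over $k$ gives $W\preceq2nK(\Delta\zeta)^2$.

(2) We may assume that $w$ is infinite. Lemma 3(5) gives $C(e^\lambda)\succeq C(\lambda)$. Since $(\Delta\zeta)^2=\bar\zeta\zeta\,C(Z)$, the inclusion holds when $w$ is an iterated logarithm.

In general, taking logarithms descends the tower. So some iterated logarithm of $w$ has the form $Z+\epsilon$ with $\epsilon\ll1$. By part 1, $(\Delta\epsilon)^2\in\langle(\Delta Z)^2\rangle_0$. Therefore $C(Z)\in\langle C(Z+\epsilon)\rangle\subset\langle C(w)\rangle$.

For the second claim, write $[w]-1=([\sqrt w]-1)^2+2([\sqrt w]-1)$ and use Lemma 3(1–3).

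(3) With $c=v/w$, apply parts 1 and 2 to the identity
$$(\Delta v)^2=\bar ww\big(c^2C(w)+([w]-1)\Delta(c^2)+(\Delta c)^2\big).\qquad∎$$

### B.3. Proof of Lemma 5

Put $D_h=\Delta h-(dh/du)\Delta u$. The product rule gives
$$u^ND_\rho=D_{u^N\rho}-\rho D_{u^N}-\Delta(u^N)\Delta\rho.$$
All three terms lie in $\langle(\Delta u)^2\rangle_0$, by Lemmas 3(4) and 4(3). This proves the first claim.

By Lemma 4(1), the map $g\mapsto\Delta g$ modulo $\mathcal Z$ is an $\mathbb R$-derivation of $\mathcal O$. The module of differentials of a valuation ring over a perfect subfield is torsion-free [21, Corollary 6.5.21]. Hence every $\mathcal O$-linear relation in $\Omega_{F/\mathbb R}$ among differentials of bounded germs also holds among their differences, modulo $\mathcal Z$.

Write
$$dg=(g'/\zeta')\,d\zeta+\sum_i(\partial_ig)\,\omega(u_i)+\sum_kn_k\,\omega(\lambda_k),$$
where each $\lambda_k$ is a positive multiple of some $\ell_j$ in a tower containing $g$ and $\zeta$. By (14), after dividing the $\lambda_k$ by large integers, we have $n_k\lesssim e^{-\lambda_k}$. Substitute
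$$\omega(u)=e^{-u}u^N\Big(d\rho-\frac{d\rho}{du}du\Big),\qquad e^{-\lambda}\omega(\lambda)=\lambda^2e^{-\lambda}d(1/\lambda)-de^{-\lambda}.$$
For large $N$, Lemma 2(1) makes all coefficients bounded. The kernels corresponding to the last sum lie in $\mathcal Z$ by Lemma 3(6). ∎

## Appendix C. Proof of Proposition 1

Fix a tower containing the given germs and $e^\nu$. A term $m\otimes u$ of $\alpha(v)$ is *tame* if $m\lesssim v'$ when $Z$ is a sufficiently high iterate of the logarithm. We say that $v\in F$ has *depth at most $j$* if, up to tame terms, $\alpha(v)$ lies in $F\otimes(\mathfrak n_1+\dots+\mathfrak n_j)$ for this fixed tower. By the proof of Lemma 2(4), logarithms, powers and purely infinite parts do not increase depth. We prove both parts by induction on a bound $j$ for the depth.

For $v\to+\infty$, choose an iterated logarithm $Z_v=Z+\epsilon$ of $v$ with $\epsilon\ll\zeta$. Then $\alpha(\epsilon)/Z_v'$ differs from $\alpha(v)/v'$ by terms with bounded coefficients. Lemma 5 gives
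$$T_{Z_v}-T_Z\in\sum_i\frac{\partial_iv}{v'}\,\mathcal E_{u_i}+\langle G(Z)\rangle_0,\tag{16}$$
and tame terms may be omitted from the sum.

**Part 1 at depth $j$, from part 2 at smaller depth.** Put $e^B=h_1/h_2$ and $e^A=h_2/h_3$. After division by $[h_2]$, the claim is $T_{e^B}\succeq T_{e^{-A}}$. By Lemmas 3(5) and 4(3),
$$W:=(T_{e^B}-T_{Z_B})+(T_{Z_A}-T_{e^{-A}})\succeq0,\qquad G(Z)\in\langle W\rangle.$$
It suffices to show that each non-tame term of (16), for $v=A$ and $v=B$, lies in $\langle W\rangle_0$. For $j=0$ there are none.

The case $j=0$, followed by the substitution $z\mapsto w$, gives a chain that we need. If $w\to+\infty$ and $s=\exp((\log w)^K)$ with $K\ge2$, then
$$T_{e^{-w}}\preceq T_{s^{-2}}\preceq T_{s^{-1}}\preceq T_{1/w}\preceq T_w\preceq T_s\preceq T_{s^2}\preceq T_{e^w}.\tag{17}$$

Let $\mu\mathcal E_u$ be a non-tame term for $B$. Then $\mu V(u)\lesssim1$, and $u$ is slower than $B$. Let $w$ be the last of $B,\log B,\log\log B,\dots$ for which $u$ is slower than $w$. Take $s$ as in (17), with $K$ large, and put $\ell_*=(\log s)_\infty$.

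The germ $\ell_*$ is stable and is bounded by a power of $1/|u|$. By Lemma 2(2), it has depth at most $j-1$. Also $\log|u|\ll\log w$, so $\|\log\operatorname{lm}(u)\|\lesssim\ell_*'$. Part 2 and Lemma 4(3) give $\mu\mathcal E_u\in\langle G(s)\rangle_0$.

By (17), $W\succeq T_{s^2}-T_s=\frac12[s]G(s)$. Hence $\mu[s]\mathcal E_u\in\langle W\rangle_0$. Lemma 3(2) gives
$$\mu([s]-1)\mathcal E_u\in\mu u^Ns^\dagger\langle W\rangle,$$
and this coefficient tends to zero for large $N$. Thus $\mu\mathcal E_u\in\langle W\rangle_0$. For $A$, use $[s]^{-1}$ and the left half of (17).

**Part 2 at depth $j$, from part 1 at depth $j$.** Put $\mathcal G=\langle G(e^\ell)\rangle$. If $\nu$ is stable, part 1 gives $T_{e^{-\ell}}\preceq T_{e^{\pm\nu}}\preceq T_{e^\ell}$, which suffices. In particular, $G(Z)$ and $T_Z-T_\ell$ lie in $\mathcal G$.

For general $\nu\in\Gamma$, we use an inner induction on the largest $k$ such that $\ell_k$ occurs in $\nu$. We first show
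$$T_\nu-T_\ell\in\beta(\nu)\,\mathcal G.\tag{18}$$
The kernel $T_\nu-T_{Z_\nu}$ is a sum of terms $T_h-T_{\log h}$, where $h=\nu,\log\nu,\dots$. Each lies between $0$ and $G(h)$.

The leading monomials of these $h$, and of the non-tame $u_i$ in (16), have logarithms $\lesssim\log\nu$. By Lemma 2(2), the inner induction or the stable case applies to them. With Lemmas 2(4) and 4(3), it gives $G(h)\in\beta(\nu)\mathcal G$ and $\mathcal E_{u_i}\in V(u_i)\mathcal G$. This proves (18). The same argument applies with $\ell/4$ in place of $\ell$.

Next put $\Psi(\kappa)=[e^\kappa]-1-\kappa'T_\ell$. For real $\gamma\ne0$, the germs $\gamma\ell\pm\nu$ are stable. Part 1 therefore gives $\Psi(\gamma\ell\pm\nu)\in\ell'\mathcal G$ for $0<|\gamma|<1$. This extends to $\gamma=0$, because convexity gives, for $\kappa=\pm\nu$,
$$2\Psi(\kappa+\tfrac\ell4)-\Psi(\kappa+\tfrac\ell2)\preceq\Psi(\kappa)\preceq\tfrac12\Psi(\kappa+\tfrac\ell4)+\tfrac12\Psi(\kappa-\tfrac\ell4).$$

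Taking second differences yields $[e^{\kappa}]G(e^{\ell/4})\in\mathcal G$. Moreover,
$$[e^\kappa]-[e^{\kappa-\ell/4}]\preceq\tfrac14[e^\kappa]\Delta\ell\preceq[e^{\kappa+\ell/4}]-[e^\kappa],$$
so $([e^\kappa]-1)T_\ell\in\mathcal G$. Combining these two facts with (18) for $\ell/4$ gives
$$0\preceq C(e^\nu)\preceq\nu'\big([e^\nu]-[e^{-\nu}]\big)T_\nu\in\|\nu\|\,\mathcal G.$$

Finally, let $u\asymp e^{-\nu}$. Lemmas 4(3) and 3(3) give $(\Delta u)^2\in u^2\langle C(e^{2\nu})\rangle$, which proves the stated consequence. ∎
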